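# On the Cost of Learning the Centralized Model in Communication-Constrained Decentralized Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

An objective satisfying the Polyak-Łojasiewicz condition can have a continuum of minimizers, and the training algorithm decides which one is learned. We ask how much a network must communicate to find the minimizer that *centralized* gradient descent would find. With $n$ nodes, dimension $d$ and condition number $\kappa$, getting within $\epsilon$ of some minimizer takes $O(nd\kappa\log(n\kappa)\log\frac1\epsilon)$ bits. We prove that getting within $\epsilon$ of the centralized one takes $\Theta(nd\kappa^2\log^2\frac1\epsilon)$ bits, or $\Theta(nd\kappa\log^2\frac1\epsilon)$ if the local functions are convex. The lower bounds hold for arbitrary randomized protocols, even when all nodes have the same minimizers. For the minimizer selected by gradient flow the gap is exponential, and we find the exact exponents: $\epsilon^{-\frac25(1+\kappa)+o(1)}$ bits with randomization and $\epsilon^{-\frac12(1+\kappa)+o(1)}$ without.

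## 1 Introduction

Suppose that $n$ nodes of a network hold one function each and wish to solve

$$\min_{x\in\mathbb R^d}\Big[f(x):=\frac1n\sum_{i=1}^n f_i(x)\Big].\tag{1}$$

Hashemi et al. [1] study (1) under the Polyak-Łojasiewicz condition (PLC). Their algorithm, DeLi-CoCo, follows each of $T$ gradient steps with $Q$ compressed gossip steps. Their analysis compares the nodes with a virtual run of centralized gradient descent.

Under strong convexity, this comparison is only a proof device, because every convergent method has the same limit. Under PLC it asks for more. Two runs can reach zero loss at different points, and for overparameterized models the choice matters: it is the implicit bias of the training method [2]. This leads to our question.

> *How much communication does it take to learn the same model as centralized training?*

### 1.1 Contribution

1. We determine, up to absolute constants, the number of bits needed to approximate the limit of centralized gradient descent (Theorems 1 and 2). Under PLC it is quadratic in the iteration count $\kappa\log\frac1\epsilon$. No use of compression, acceleration, tracking or local computation avoids this.

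2. We determine the exact exponents for the limit of gradient flow, for randomized and deterministic protocols, with and without convexity (Theorem 3).

3. We show that on a fixed network DeLi-CoCo learns the centralized model with $Q=O(\kappa\log\frac1\epsilon)$ gossip steps per iteration. This order is needed even without compression (Propositions 2 and 3).

## 2 Significance and Related Work

### 2.1 Multiple Gossip Steps

Methods that nest gossip inside gradient descent use $O(\log^2\frac1\epsilon)$ rounds [1, 3]. Gradient tracking removes one logarithm. Under PLC, $\kappa\log\frac1\epsilon$ rounds are necessary and sufficient for linear-span methods, up to network factors and logarithms of $n$ and $\kappa$ [4]. These results accept any minimizer. When the centralized one is required, we show that the second logarithm is present in the bit cost of every protocol.

### 2.2 Communication Complexity and Reproducibility

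The closest lower bounds are those of Tsitsiklis and Luo [5] and Alistarh and Korhonen [6]. They concern finding any approximate minimizer, have order about $nd\log\frac1\epsilon$, and do not grow with $\kappa$. Ahn et al. [7] study how far apart two runs of a convex optimization method can end up when its oracles are inexact. Feng et al. [8] bound the communication needed to simulate distributed quantum dynamics, also by embedding a Boolean problem in the evolution. We know of no earlier bounds on the communication needed to reproduce the minimizer selected by gradient descent or gradient flow.

We use known lower bounds for disjointness [9, 10] and Gap-Hamming [11], and the symmetrization technique of [12]. The random correction in Algorithm 1 is adapted from randomized ODE solvers [13, 14].

| Target | Convex $f_i$, with PLC | PLC |
|---|---|---|
| Any minimizer (method of [5, 6]) | $O(nd\kappa\log(n\kappa)\log\frac1\epsilon)$ | $O(nd\kappa\log(n\kappa)\log\frac1\epsilon)$ |
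| **Gradient descent limit** | $\Theta(nd\kappa\log^2\frac1\epsilon)$ | $\Theta(nd\kappa^2\log^2\frac1\epsilon)$ |
| **Gradient flow limit, randomized** | $\epsilon^{-2/5+o(1)}$ | $\epsilon^{-2(1+\kappa)/5+o(1)}$ |
| **Gradient flow limit, deterministic** | $\epsilon^{-1/2+o(1)}$ | $\epsilon^{-(1+\kappa)/2+o(1)}$ |

*Table 1: Total bits to get within distance $\epsilon$ of the target. Bold rows are new.*

## 3 Preliminaries and Background

Throughout, $n,d\ge2$ and $\ell:=\ln\frac1\epsilon$. The letters $c,C$ denote positive constants, absolute unless stated otherwise.

**Assumption 1 (Network).** The graph is connected. Gossip uses a symmetric doubly stochastic matrix $W$ supported on it, with spectral gap $\delta>0$.

**Assumption 2 (Smoothness).** Every $\nabla f_i$ is $1$-Lipschitz.

**Assumption 3 (PLC [15]).** For all $x$, $\|\nabla f(x)\|^2\ge2\mu(f(x)-f^*)$, where $\mu=1/\kappa$.

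**Assumption 4 (Initialization).** All nodes know a point $x_0$ with $f(x_0)-f^*\le\mu/2$ and $\|\nabla f_i(x_0)\|\le1$ for all $i$.

The smoothness constant and the bound on the initial gap only fix units. Our two targets are

$$x^{\rm GD}:=\lim_t x_t,\quad x_{t+1}=x_t-\nabla f(x_t),\qquad\qquad x^{\rm GF}:=\lim_t x(t),\quad \dot x=-\nabla f(x),\ \ x(0)=x_0.$$

Both limits exist by Lemma 1.

A *protocol* exchanges bits along edges. Each node knows its own function completely, has unlimited computing power, and sees public random coins. Timing carries no information: the link on which a node next reads or writes is determined by the coins and the bits it has sent and received. The *cost* is the worst-case total number of bits.

A protocol *finds* a target if, on every instance, node 1 outputs a point within distance $\epsilon$ of it with probability at least $2/3$. A deterministic protocol must always succeed.

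The last assumption is used only for DeLi-CoCo.

**Assumption 5 (Compression).** For some $\omega\in(0,1]$ and all $x$, $\mathbb E\|\mathcal C(x)-x\|^2\le(1-\omega)\|x\|^2$.

## 4 Decentralized Learning of the Centralized Model

Let the columns of $X$ be the local models, and those of $\nabla F(X)$ the local gradients. DeLi-CoCo [1], with unit stepsize, starts from $X=Z=x_0\mathbf 1^\top$. Each iteration sets $X\leftarrow X-\nabla F(X)$ and then repeats the Choco-Gossip step [16]

$$Z\leftarrow Z+\mathcal C(X-Z),\qquad X\leftarrow X-\gamma Z(I-W)\tag{2}$$

$Q$ times.

To count bits, we use a simpler primitive. The operation $\mathrm{Avg}_\zeta$ gives all nodes a common vector within $\zeta$ of the mean of their inputs (Lemma 2). Gradient descent with $\mathrm{Avg}_\zeta$ applied to the gradients turns out to be optimal for $x^{\rm GD}$. For $x^{\rm GF}$ we use the following method.

> **Algorithm 1** (step $h\le1$, number of steps $N$, precision $\zeta=h^4$)
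>
> Set $z=x_0$ and repeat $N$ times:
> 1. $v\leftarrow\mathrm{Avg}_\zeta[\nabla f_i(z)]$.
> 2. Draw a public $\tau$ uniformly from $[0,h]$, and set $p\leftarrow z-\mathrm{Avg}_\zeta\big[\int_0^\tau\nabla f_i(z-tv)\,dt\big]$.
> 3. $z'\leftarrow z-\mathrm{Avg}_\zeta\big[\int_0^h\nabla f_i(z-tv)\,dt+h\big(\nabla f_i(p)-\nabla f_i(z-\tau v)\big)\big]$.
> 4. Let $z$ be the projection of $z'$ onto the unit ball around $x_0$.

**Remark 1.** Integration along a known line is local and costs no communication. The term containing $p$ estimates the effect of the trajectory bending away from that line. Dropping it gives the deterministic version.

## 5 Complexity Analysis

**Theorem 1.** *Let $\kappa\ge C$ and $\epsilon\le1/(Cn)$. On every connected network, the least cost of finding $x^{\rm GD}$ under Assumptions 2–4 is*

$$\Theta\big(nd\,\kappa^2\log^2\tfrac1\epsilon\big).$$

*The upper bound is deterministic. The lower bound holds even with both of the following relaxations:*

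*(a) all $f_i$ are promised to be nonnegative, to satisfy PLC, and to have the same nonempty zero set;*

*(b) the protocol may approximate the gradient descent limit from any starting point within $1/(100\kappa)$ of $x_0$.*

### 5.1 Discussion

**1. Comparison with finding any minimizer.** The differential quantization used in [5, 6] extends to PLC and gives the following baseline.

**Proposition 1.** *A point within $\epsilon\le1/2$ of the set of minimizers can be found with $O(nd\kappa\log(n\kappa)\log\frac1\epsilon)$ bits.*

Thus, over $T\asymp\kappa\ell$ iterations, about $\log(n\kappa)$ bits per coordinate per iteration suffice to minimize the loss. Learning the centralized model requires order $T$.

**2. Overparameterization and initialization.** By (a), the lower bound holds in the interpolation regime, where the heterogeneity parameter $\Delta$ of [1] vanishes. By (b), it does not depend on an exceptional starting point, and a small random perturbation of $x_0$ does not remove it.

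**3. The role of multiple gossip steps.** Consider a bounded-degree network whose messages have $b$ bits per coordinate. Theorem 1 forces $TQb=\Omega(\kappa^2\ell^2)$, however the budget is divided. DeLi-CoCo needs only this order of compressed rounds.

**Proposition 2.** *Let Assumptions 1–5 hold, with $\epsilon\le1/2$, $\gamma=\delta\omega/21$ and $T=\lceil2\kappa\ln(4/\epsilon)\rceil$. For some $Q=O(\kappa\ell/(\delta^2\omega))$, DeLi-CoCo satisfies*

$$\tfrac1n\,\mathbb E\|X_T-x^{\rm GD}\mathbf 1^\top\|_F^2\le\epsilon^2.$$

*If $f$ is convex, $Q=O(\log(\kappa/\epsilon)/(\delta^2\omega))$ suffices.*

**4. Results under convexity.** Convexity saves a factor $\kappa$, but both logarithms remain.

**Theorem 2.** *Let $\kappa\ge12$ and $\epsilon\le(n\kappa)^{-C}$. If every $f_i$ is also convex, the least cost of finding $x^{\rm GD}$ on any connected network is $\Theta(nd\,\kappa\log^2\frac1\epsilon)$. The upper bound is deterministic, and the lower bound holds under promise (a).*

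**5. Results for gradient flow.** Implicit bias is often analyzed in continuous time. That target is exponentially more expensive.

**Theorem 3.** *Fix a connected network, $d\ge2$ and $\kappa\ge4$, and let $\epsilon\to0$. The least cost of finding $x^{\rm GF}$ under Assumptions 2–4 is*

$$\epsilon^{-\frac25(1+\kappa)+o(1)}\ \text{ for randomized protocols},\qquad \epsilon^{-\frac12(1+\kappa)+o(1)}\ \text{ for deterministic protocols}.$$

*If every $f_i$ is convex, these costs are $\epsilon^{-2/5+o(1)}$ and $\epsilon^{-1/2+o(1)}$.*

**6. Scope.** These are worst-case results for Lipschitz gradients, and the hard functions have rapidly varying Hessians. They do not give new lower bounds for finding an arbitrary minimizer.

### 5.2 Proof Outline

*Computing along the trajectory.* We add small bumps to a public function with many minimizers. At every second step, node 1 shifts the iterate by a vector that encodes a set. At the next step, any node whose own set meets it kicks the iterate sideways. Gradient descent thereby solves a disjointness problem, one block per pair of steps.

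*Reading the answer.* In the convex case a kick of size $\epsilon^{c}$ remains visible in the limit, so each shift can carry $\Omega(d\ell)$ bits. Under PLC the trajectory can follow a ridge of constant negative curvature for $\Omega(\kappa\ell)$ steps. A kick of size $2^{-c\kappa\ell}$ then remains visible, and each shift can carry $\Omega(d\kappa\ell)$ bits.

*Continuous time.* In time $h$, one node can shift the flow by $h^2$, and another can respond with a kick of $\pm h^3$. A sum of $1/h$ such kicks fluctuates on the scale $h^{5/2}$, which explains the exponent $2/5$.

## 6 Verifying the Theory

In place of simulations, we check the predicted number of gossip steps on an instance that can be analyzed by hand. Take two nodes, no compression, and $W$ with eigenvalues $1$ and $1-\delta$. For $\gamma\in(0,1]$, each gossip phase multiplies the disagreement by $\theta=(1-\gamma\delta)^Q$.

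**Proposition 3.** *For every $\kappa\ge C$ there is an instance in $\mathbb R^2$ satisfying Assumptions 2–4 and promise (a) with the following property. If $0<\theta\le c$, then at every iteration both nodes are at distance at least $\frac c\kappa\,\theta^{C/\kappa}$ from $x^{\rm GD}$.*

In this range of $\theta$, accuracy $\epsilon\le\kappa^{-2}$ requires $\log(1/\theta)=\Omega(\kappa\ell)$, matching Proposition 2.

The example also shows that Lemma 4 of [1] cannot hold as stated. For $\Delta=0$, that lemma asserts convergence to the centralized sequence with a fixed $Q$. Its proof treats the network average as the centralized iterate, but the two separate once gradients are evaluated at different points. The example does not contradict convergence in function value, and we use no result of [1].

## 7 Conclusion

When minimizers are not unique, learning the centralized model is provably harder than matching its loss. Under PLC the bit cost is quadratic in the iteration count for gradient descent and exponential in it for gradient flow. It remains open how these costs change under a Lipschitz Hessian, and what they are when only the distribution of the model under a broad random initialization must be reproduced.

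## A. Proofs

The map $x\mapsto x-\nabla f(x)$ is $\Lambda$-Lipschitz, and the time-$t$ flow map is $e^{(\Lambda-1)t}$-Lipschitz. Here $\Lambda=2$ in general and $\Lambda=1$ for convex $f$.

For the lower bounds, write $s,y$ for the first two coordinates of $x$ and $e_y$ for the second unit vector. Take $x_0=(\frac12,0,\dots,0)$. We use two base functions.

**The ridge.** For $0<3a\le\lambda\le1$, let

$$g(x)=\begin{cases}\frac a2s^2-\frac\lambda2y^2&\text{on the cone }\lambda|y|\le as,\\[2pt] \frac{a\lambda}{2(\lambda-a)}(s-|y|)_+^2&\text{elsewhere.}\end{cases}$$

Values and gradients agree on the boundary of the cone. Each piece has Hessian of norm at most $\lambda$, so $g$ is $\lambda$-smooth.

Outside the cone, descent and flow on $g$ move $(s,|y|)$ in the direction $(-1,1)$. They therefore stay outside, preserve $s+|y|$ and the sign of $y$, and end with $|y|\ge s$. Hence

$$\text{leaving the cone with }s=s_{\rm exit}\quad\Longrightarrow\quad|y_\infty|\ge s_{\rm exit}/2.\tag{3}$$

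**The ball.** For $a\le1$, let $g(x)=\frac a2(\|x\|-r_0)_+^2$. This function is convex and $a$-smooth. Descent and flow send any $x$ with $\|x\|\ge r_0$ to $r_0x/\|x\|$.

Both functions satisfy $g\ge0$ and $\|\nabla g\|^2\ge2ag$. Suppose that $f_i=g+\Phi_i$, where for some $\beta<1$

$$|\Phi_i|\le\beta g,\qquad\|\nabla\Phi_i\|\le\beta\|\nabla g\|.\tag{4}$$

Then every $f_i$, and also $f$, is nonnegative, has the zero set of $g$, and satisfies PLC with constant $a(1-\beta)^2/(1+\beta)$.

### A.1 Proof Under PLC

The first lemma is the classical Łojasiewicz length estimate.

**Lemma 1.** *The gradient descent path after step $t$ has length at most $2e^{-t/(2\kappa)}$. The flow path after time $t$ has length at most $e^{-t/\kappa}$. Every $x$ is within $\sqrt{2\kappa(f(x)-f^*)}$ of a minimizer.*

*Proof.* Let $\varphi_t=f(x_t)-f^*$. Smoothness gives

$$\tfrac12\|\nabla f(x_t)\|^2\le\varphi_t-\varphi_{t+1}\le2\sqrt{\varphi_t}\,(\sqrt{\varphi_t}-\sqrt{\varphi_{t+1}}).$$

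By PLC, $\varphi_t\le(1-\mu)^t\mu/2$ and $\|\nabla f(x_t)\|\le\sqrt{8\kappa}(\sqrt{\varphi_t}-\sqrt{\varphi_{t+1}})$. Summing proves the first claim.

Along the flow from any point, $\dot\varphi=-\|\nabla f\|^2\le-2\mu\varphi$, so $\|\dot x\|\le-\frac d{dt}\sqrt{2\kappa\varphi}$. Integrating proves the other two. ∎

**Lemma 2.** *For inputs of norm at most $U$, $\mathrm{Avg}_\zeta$ can be implemented deterministically with $O(nd\log(n(1+U/\zeta)))$ bits.*

*Proof.* Round each input to the lattice $(\zeta/\sqrt d)\mathbb Z^d$, with error at most $\zeta$. Add the rounded vectors exactly up a spanning tree, and send the total back down. Every message is a lattice point of norm at most $n(U+\zeta)$. By a volume comparison there are at most $(Cn(1+U/\zeta))^d$ such points. ∎

We use the following theorem [9, 10]. Two parties who hold $A,B\subseteq[N]$ and must distinguish $|A\cap B|=0$ from $|A\cap B|=1$ with error at most $0.4$ need at least $cN$ bits, even with public coins. The extension to $n$ parties is a standard symmetrization [12].

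**Lemma 3.** *Suppose node 1 holds $B\subseteq[N]$ and each node $i\ge2$ holds $A_i\subseteq[N]$, with $I:=\sum_i|A_i\cap B|\le1$. Determining $I$ at node 1 with error at most $1/3$ costs $\Omega(nN)$ bits.*

*Proof.* By the minimax theorem, there is a distribution $\nu$ on pairs with $|A\cap B|\le1$ under which error at most $0.4$ requires $cN$ bits. Let $\nu_0$ be $\nu$ conditioned on disjointness. Draw $B$ from its marginal under $\nu_0$, and draw the $A_i$ independently from $\nu_0(\cdot\mid B)$. Let $C_i$ be the expected number of bits on the links of node $i$.

Fix $i\ge2$. Given $(A,B)$, Alice simulates node $i$ with input $A$. Bob simulates all other nodes, sampling their sets from $\nu_0(\cdot\mid B)$, or taking them empty if this is undefined. If the simulation would exceed $20C_i$ bits, they stop and answer "intersecting".

By Markov's inequality, the error under $\nu$ is at most $\frac13+\frac1{20}<0.4$. Hence $20C_i+1\ge cN$. The total cost is at least $\frac12\sum_{i\ge2}C_i$. ∎

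We now set up the hard instances for gradient descent. Fix a smooth radial cutoff $\chi$ that equals $1$ on the unit ball and $0$ outside the ball of radius $2$. Define

$$\mathsf{Push}_{z,R,u}(x)=-\langle u,x-z\rangle\,\chi\Big(\frac{x-z}R\Big),\qquad\mathsf{Trap}_{z,R}(x)=\|x-z\|^2\,\chi\Big(\frac{x-z}R\Big).$$

Within distance $R$ of $z$, their gradients are $-u$ and $2(x-z)$. Their Hessians have norm at most $C_0\|u\|/R$ and $C_0$, for a constant $C_0\ge2$ independent of $d$.

Set $a=3/\kappa\le1/4$. For the ridge take $\lambda=1/(2C_0)$ and $H=1/2$. For the ball take $H=a/4$. Let

$$G=\mathrm{id}-\nabla g,\qquad z_t=G^t(x_0)=(s_t,0,\dots,0),\qquad R_t=as_t/100,$$

and let $\mathcal N_t$ be the closed ball of radius $2R_t$ around $z_t$.

For the ridge, $s_t=(1-a)^t/2$ and $\mathcal N_t$ lies in the cone. For the ball, $s_t=r_0+(1-a)^t(\frac12-r_0)$, and we only use times with $s_t\ge2r_0$. In both cases $s_t-s_{t+1}\ge50R_t$, so the $\mathcal N_t$ are disjoint.

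**Lemma 4.** *Suppose each $\Phi_i$ is smooth, is supported in finitely many $\mathcal N_t$, and has Hessian of norm at most $H$. Then the functions $f_i=g+\Phi_i$ satisfy Assumptions 2–4 and promise (a). For the ball they are also convex.*

*Proof.* On $\mathcal N_t$, both base functions satisfy $\|\nabla g\|\ge as_t/4$ and $g\ge as_t^2/32$. Integrating from the boundary of $\mathcal N_t$ gives $\|\nabla\Phi_i\|\le2R_t$ and $|\Phi_i|\le2R_t^2$. So (4) holds with $\beta=1/4$, and the PLC constant is at least $9a/20\ge\mu$.

Moreover, $f(x_0)\le\frac54\cdot\frac a8\le\frac\mu2$ and $\|\nabla f_i(x_0)\|\le1$. The smoothness constant is at most $\frac14+H\le1$. For the ball, $\nabla^2g\succeq a(1-r_0/\|x\|)I\succeq HI$ on $\mathcal N_t$, which gives convexity. ∎

**Lemma 5 (Encoding).** *Let $t_1=t_0+2M+1$ and $R=R_{t_1}$. Let $0<\sigma'\le\sigma\le\rho\le r$ and an integer $m\ge1$ satisfy*

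$$5C_0nr\le HR,\qquad C_0n\sigma\le H\rho,\qquad 2^m\le\big(r/(4\rho)\big)^{d-1}.\tag{5}$$

*Consider inputs as in Lemma 3 with $N=Mm$. From its own input, each node can construct a function $\Phi_i$ as in Lemma 4, supported in $\bigcup_{t_0\le t<t_1}\mathcal N_t$, such that the following holds.*

*There are points $p_{t_0}=z_{t_0},\dots,p_{t_1}=z_{t_1}-\sigma'e_y$, with $\|p_t-z_t\|\le2r$ and $y(p_t)=0$ for $t<t_1$. There are also numbers $k_t\in\{0,1\}$ with $\sum_tk_t=I$. Whenever $t_0\le t<t_1$ and $\|x-p_t\|\le\rho$,*

$$x-\nabla f(x)-p_{t+1}=G(x)-G(p_t)+k_t\sigma e_y.\tag{6}$$

*Proof.* Split each input into $M$ blocks $B_j,A_{i,j}\subseteq[m]$. By a volume argument, the ball of radius $r$ in the hyperplane $y=0$ contains $2^m$ points at pairwise distances greater than $4\rho$. Label them $\pi(S)$, for $S\subseteq[m]$.

For $j=1,\dots,M$ and $t=t_0+2j-1$, set

$$p_t=z_t+\pi(B_j),\qquad p_{t+1}=G(p_t).$$

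Node 1 knows these points. They have the stated properties because $G$ is $2$-Lipschitz and preserves the hyperplane $y=0$.

For $t=t_0,t_0+2,\dots,t_0+2M$, node 1 adds $\mathsf{Push}_{z_t,R,u_t}$ with $u_t=n(p_{t+1}-G(p_t))$. Since $\|u_t\|\le5nr$, its Hessian has norm at most $H$. If $\|x-p_t\|\le\rho$, then $\|x-z_t\|\le3r\le R$. So (6) holds with $k_t=0$.

For $t=t_0+2j-1$, each node $i\ge2$ adds $\mathsf{Push}_{z_t+\pi(S),\,\rho,\,n\sigma e_y}$ for every $S$ that meets $A_{i,j}$. These bumps have disjoint supports inside $\mathcal N_t$ and Hessians of norm at most $H$. Only $S=B_j$ can contribute within distance $\rho$ of $p_t$. So (6) holds with $k_t=\#\{i:A_{i,j}\cap B_j\ne\emptyset\}$. ∎

If an iterate is within $\rho$ of $p_{t_1}$, its $s$-coordinate lies below every $\mathcal N_t$ with $t<t_1$. The map $G$ does not increase this coordinate, so all later steps follow $G$.

#### A.1.1 Proof of Theorem 1

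*Upper bound.* Run $T=\lceil2\kappa\ln(4/\epsilon)\rceil$ steps of gradient descent using $\mathrm{Avg}_\zeta$. The distance $e_t$ from the exact iterate satisfies $e_{t+1}\le\Lambda e_t+\zeta$. Taking $\zeta=\epsilon2^{-T-1}$ gives $e_t\le\epsilon/2$ for $t\le T$, and Lemma 1 gives final error at most $\epsilon$.

All iterates are within distance $3$ of $x_0$, so local gradients have norm at most $4$. By Lemma 2, the cost is $O(ndT(T+\log(n/\epsilon)))=O(nd\kappa^2\ell^2)$.

*Lower bound.* Use the ridge, let $K=\lfloor\lambda\kappa\ell/240\rfloor$, and set

$$t_0=\lceil8K/\lambda\rceil,\quad M=K,\quad m=(d-1)K,\quad r=2^{-K},\quad\rho=2^{-2K-2},\quad\sigma=2\sigma'=2^{-5K}.$$

For $t\le20K/\lambda$,

$$(1-a)^t\ge e^{-2at}\ge\sqrt\epsilon.\tag{7}$$

In particular $R\ge\sqrt\epsilon/(70\kappa)$. Since $\kappa\ge C$ and $n\le1/\epsilon$, we have $K\ge4$ and $2^K\ge700C_0n\kappa/\sqrt\epsilon$. Thus (5) holds.

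Take the functions of Lemma 5, and let every node also add $\lambda\,\mathsf{Trap}_{z_t,R_t}$ for each $t<t_0$. Lemma 4 still applies. Start gradient descent anywhere within $R_0\ge1/(100\kappa)$ of $z_0$. We follow its iterates $x_t$ through three phases.

**Before $t_0$.** If $\|x_t-z_t\|\le R_t$, then

$$x_{t+1}-z_{t+1}=\mathrm{diag}(1-a-2\lambda,\ 1-\lambda,\ 1-2\lambda,\dots,1-2\lambda)\,(x_t-z_t).$$

This matrix has norm $1-\lambda\le R_{t+1}/R_t$. By induction, $\|x_{t_0}-z_{t_0}\|\le(1-\lambda)^{t_0}\le2^{-8K}$.

**From $t_0$ to $t_1$.** Let $D_t=x_t-p_t$. While $\|D_t\|\le\rho$, equation (6) reads

$$D_{t+1}=\mathrm{diag}(1-a,\ 1+\lambda,\ 1,\dots,1)\,D_t+k_t\sigma e_y.$$

Hence $\|D_t\|\le2^{2K+1}(2^{-8K}+\sigma)\le\rho$ throughout. The initial deviation contributes at most $2^{1-6K}\le\sigma/4$ in absolute value to $y(D_{t_1})$, while a kick contributes at least $\sigma$. Since $y(p_{t_1})=-\sigma/2$,

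$$y(x_{t_1})\le-\sigma/4\ \text{ if }I=0,\qquad y(x_{t_1})\ge\sigma/4\ \text{ if }I=1.$$

**After $t_1$.** Inside the cone, $|y|<1$, and each step multiplies $y$ by $1+\lambda\ge2^\lambda$. The iterate therefore leaves the cone by time $t_1+\lceil6K/\lambda\rceil\le20K/\lambda$. Since $s(x_{t_1})\ge s_{t_1}/2$, (7) gives $s_{\rm exit}\ge\sqrt\epsilon/4$. By (3), the limit has $|y|\ge\sqrt\epsilon/8>\epsilon$, with the sign of $y(x_{t_1})$.

Any $\epsilon$-approximation of the limit therefore determines $I$. Lemma 3 with $N=(d-1)K^2$ gives the bound $\Omega(nd\kappa^2\ell^2)$. ∎

### A.2 Proof Under Convexity

#### A.2.1 Proof of Theorem 2

*Upper bound.* Repeat the argument above with $\Lambda=1$ and $\zeta=\epsilon/(2T)$. The cost is $O(ndT\log(nT/\epsilon))=O(nd\kappa\ell^2)$.

*Lower bound.* Use the ball and Lemma 5 with

$$r_0=\epsilon^{1/8},\quad t_0=0,\quad M=\Big\lfloor\frac{\ell}{96a}\Big\rfloor,\quad r=\epsilon^{1/4},\quad\rho=\epsilon^{1/2},\quad\sigma=\epsilon^{5/8},\quad\sigma'=\epsilon^{3/4}.$$

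Then $(1-a)^{t_1}\ge e^{-6aM}\ge\epsilon^{1/16}$, so $s_{t_1}\ge2r_0$ and $R\ge ar_0/50$. Because $\epsilon\le(n\kappa)^{-C}$, condition (5) holds with $m=\Omega(d\ell)$.

Again let $D_t=x_t-p_t$, so that $D_0=0$. Since $G$ is nonexpansive, (6) gives $\|D_t\|\le\sigma\le\rho$ throughout. Also, $G(x)$ is $x$ times a scalar in $[1-a,1]$. Hence

$$y(D_{t+1})=c_t\,y(D_t)+k_t\sigma,\qquad c_t\in[1-a,1].$$

If $I=0$, then $y(x_{t_1})=-\sigma'$. If $I=1$, then $y(x_{t_1})\ge\epsilon^{1/16}\sigma-\sigma'\ge\sigma'$.

The limit is $r_0x_{t_1}/\|x_{t_1}\|$. Its $y$-coordinate has the same sign and magnitude at least $\epsilon^{7/8}>\epsilon$. Lemma 3 gives the bound $\Omega(nMm)=\Omega(nd\kappa\ell^2)$. ∎

### A.3 Proof for Gradient Flow

**Lemma 6.** *Let $T=Nh\ge1$. The output of Algorithm 1 has root-mean-square distance at most $Ce^{(\Lambda-1)T}Th^{5/2}$ from $x(T)$. The deterministic version has error at most $Ce^{(\Lambda-1)T}Th^2$. Both cost $O(Nnd\log(n/h))$ bits.*

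*Proof.* Fix the current point $z$. It lies within distance $1$ of $x_0$, so $\|\nabla f_i(z)\|\le2$. All averaged vectors therefore have norm $O(1)$, and Lemma 2 gives the cost.

Let $z(t)$ be the exact flow from $z$. Define the Picard iterates

$$P_0(t)=z,\qquad P_{k+1}(t)=z-\int_0^t\nabla f(P_k(u))\,du.$$

By induction, $\|P_k(t)-z(t)\|\le4t^{k+1}$ for $t\le1$. Up to a rounding error of $O(h^4)$, the algorithm computes

$$z'=P_2(h)-h\big(\nabla f(P_2(\tau))-\nabla f(P_1(\tau))\big).$$

The right side has mean $P_3(h)$. Thus $\|\mathbb E_\tau z'-z(h)\|\le Ch^4$ and $\|z'-z(h)\|\le Ch^3$.

By Lemma 1, the true trajectory stays in the unit ball around $x_0$, so projection cannot increase the error. Let $E_k$ be the mean squared error after $k$ steps. Separating conditional mean and variance, and using Young's inequality,

$$E_{k+1}\le(1+1/N)\,e^{2(\Lambda-1)h}E_k+C(Nh^8+h^6).$$

Hence $E_N\le Ce^{2(\Lambda-1)T}(N^2h^8+Nh^6)\le Ce^{2(\Lambda-1)T}T^2h^5$.

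The deterministic version computes $P_2(h)+O(h^4)$. Its $N$ local errors are $O(h^3)$ each, and each is amplified by at most $e^{(\Lambda-1)T}$. ∎

For the lower bound we work in $\mathbb R^2$ and let the functions ignore any other coordinates. Use either the ridge with $\mu<a\le2\mu$ and $3a\le\lambda<1$, or the ball with $a=2\mu$ and $r_0=1/8$. In the rest of A.3, constants may depend on $n,\kappa,a,\lambda$, but not on $N$ or the inputs.

**Lemma 7.** *For all large $N$, let node 1 hold $\alpha\in\{\pm1\}^N$ and node 2 hold $\alpha'\in\{\pm1\}^N$. Without communication, the nodes can construct functions satisfying Assumptions 2–4, convex in the case of the ball, and equal to $g$ for $s\le1/4$. For a constant $c_1>0$, the flow reaches $s=1/4$ with*

$$y=N^{-3}\big(c_1\langle\alpha,\alpha'\rangle+O(1)\big).$$

*Proof.* Near the segment $[\frac14,\frac12]\times\{0\}$, the function $g$ is smooth and even in $y$. So

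$$\partial_sg=p(s)+O(y^2),\qquad\partial_yg=q(s)y+O(|y|^3),$$

with $p,q$ smooth and $p\ge c$. Let $E(s)=\exp\int_{1/2}^s(q/p)$, and use the coordinates $u=\frac12-s$ and $w=y/E(s)$.

Let $h=1/(12N)$. Fix a smooth $\psi\ge0$ supported in $(0,1)$ with integral $1$, and put $\psi_k(u)=\psi(u/h-k)$. Fix a smooth compactly supported $\Gamma$ with $\Gamma'(t)=\operatorname{sign}t$ for $\frac12\le|t|\le\frac32$. For a small constant $\xi\le\frac12$, define

$$\Psi_1=\xi h\,w\,\chi(w/h)\sum_{j=0}^{N-1}\alpha_j\big(\psi_{3j}(u)-\psi_{3j+2}(u)\big),\qquad
\Psi_2=\xi^3h^4\,\Gamma\Big(\frac w{\xi h^2}\Big)\sum_{j=0}^{N-1}\alpha'_j\,\psi_{3j+1}(u).$$

Set $f_i=g-n\,p(s)E(s)^2\Psi_i$ for $i=1,2$, and $f_i=g$ otherwise.

These perturbations have $C^2$ norm $O(\xi)$ and are supported within $O(h)$ of the segment. There, $g$ and $\|\nabla g\|$ are bounded below, and the ball function is strongly convex. Also $a>\mu$, and $g$ has smoothness constant less than $1$. By (4), all the required assumptions hold once $\xi$ is small enough.

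Let $\Psi=\Psi_1+\Psi_2$. In the strip $|w|\le h^2$,

$$\partial_sf=p+O(h^2)>0,\qquad\partial_yf=qy-pE\,\partial_w\Psi+O(h^6)=O(h).$$

We can therefore parametrize the trajectory by $u$. From $dy/ds=\partial_yf/\partial_sf$ we get

$$\frac{dw}{du}=\partial_w\Psi_1+\partial_w\Psi_2+O(h^3).\tag{8}$$

In the strip, $\partial_w\Psi_1$ depends only on $u$. Its integral $\hat w(u)$ from $0$ has magnitude at most $\xi h^2$. It equals $\xi h^2\alpha_j$ on the support of $\psi_{3j+1}$ and vanishes at $u=1/4$.

Since $|\partial_w\Psi_2|\le C\xi^2h^2$, equation (8) gives

$$|w-\hat w|\le C\xi^2h^2+O(h^3)\le\xi h^2/2$$

for small $\xi$ and large $N$. So the trajectory never leaves the strip, and $\Gamma'(w/(\xi h^2))=\alpha_j$ on the support of $\psi_{3j+1}$. Integrating (8) yields $w(1/4)=\xi^2h^3\langle\alpha,\alpha'\rangle+O(h^3)$. Multiplying by $E(1/4)$ proves the claim. ∎

#### A.3.1 Proof of Theorem 3

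*Upper bounds.* Take $T=\kappa\ln(2/\epsilon)$, so that $\|x(T)-x^{\rm GF}\|\le\epsilon/2$. In Lemma 6, choose $h^{5/2}$ (randomized) or $h^2$ (deterministic) to be a small constant times $\epsilon e^{-(\Lambda-1)T}/T$. In the randomized case, apply Markov's inequality. Since $e^T=(2/\epsilon)^\kappa$, this gives all four upper bounds.

*Lower bounds.* We use two facts about determining the sign of $\langle\alpha,\alpha'\rangle$.

- Under the promise $|\langle\alpha,\alpha'\rangle|\ge2\sqrt N$, randomized protocols with error $1/3$ need $\Omega(N)$ bits. This is the Gap-Hamming theorem [11].
- Under the promise $|\langle\alpha,\alpha'\rangle|\ge N/6$, with $N=3k$, deterministic protocols need $\Omega(N)$ bits. To see this, take $2^{\Omega(k)}$ vectors in $\{\pm1\}^{2k}$ with pairwise inner products at most $k/2$. Append $k$ coordinates on which the two parties disagree. The sign then decides equality of codewords, which needs $\Omega(k)$ bits deterministically.

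In these two cases, Lemma 7 gives a value $y$ with the sign of $\langle\alpha,\alpha'\rangle$. Its magnitude is at least $cN^{-5/2}$ and $cN^{-2}$, respectively.

For the ball, the limit has the same sign and $|y_\infty|\ge|y|/8$. For the ridge, the flow conserves $s^\lambda|y|^a$ inside the cone and exits when $\lambda|y|=as$. By (3), $|y_\infty|\ge c|y|^{a/(a+\lambda)}$, again with the same sign.

Put $\vartheta=1$ for the ball and $\vartheta=1+\lambda/a$ for the ridge. An $\epsilon$-approximation of $x^{\rm GF}$ then reveals the sign for $N$ as large as $c\epsilon^{-2\vartheta/5}$ in the first case and $c\epsilon^{-\vartheta/2}$ in the second. Letting one party simulate node 2 and the other the remaining nodes shows that the cost is $\Omega(N)$.

Finally, since $\kappa\ge4$, we may take $(a,\lambda)$ arbitrarily close to $(\mu,1)$ for the ridge. Then $\vartheta$ is arbitrarily close to $1+\kappa$. ∎

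### A.4 Proofs of the Propositions

**Proof of Proposition 1.** Let $q=\sqrt{1-\mu/2}$, and run gradient descent with gradient error at most $\zeta_t=\mu q^t/2$ at step $t$. The function gap satisfies $\varphi_{t+1}\le(1-\mu)\varphi_t+\zeta_t^2/2$. By induction, $\varphi_t\le\mu q^{2t}/2$, and step $t$ has length at most $2q^t$.

Each node stores the sum $h_i$ of the rounded vectors it has contributed so far. At step $t$ it gives $\mathrm{Avg}_{\zeta_t}$ its current gradient minus $h_i$. Afterwards $h_i$ is within $\zeta_t$ of that gradient, and all nodes know the mean of the $h_i$.

The inputs have norm $O(q^t)$, so each step costs $O(nd\log(n\kappa))$ bits. By Lemma 1, $O(\kappa\ell)$ steps suffice. ∎

**Proof of Proposition 2.** Write $|Y|_*=(\frac1n\mathbb E\|Y\|_F^2)^{1/2}$ and let $\bar x$ be the mean column of $X$. Put $u=|X-\bar x\mathbf 1^\top|_*$ and $w=|X-Z|_*$.

We first rederive the gossip contraction of [16]. In step (2), the residual $E=X-Z^+$ satisfies $|E|_*\le(1-\omega/2)w$, and $X^+=X-\gamma(X-E)(I-W)$. Thus $\bar x$ is preserved, and

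$$u^+\le(1-\gamma\delta)u+2\gamma w,\qquad w^+\le(1+2\gamma-\omega/2)w+2\gamma u.$$

With $\gamma=\delta\omega/21$, the quantity $V=u+\delta w/4$ contracts by $1-\delta^2\omega/42$. Let $\theta=(1-\delta^2\omega/42)^Q$.

Let $V_t$ be the value of $V$ after iteration $t$, and let $e_t=(\mathbb E\|\bar x_t-x_t\|^2)^{1/2}$. Both start at zero. While $e_t,V_t\le1$, Lemma 1 gives $|\nabla F(X_t)|_*\le3+e_t+V_t\le5$. Therefore

$$V_{t+1}\le\theta\big(V_t+\tfrac{25}4\big)\le8\theta,\qquad e_{t+1}\le\Lambda e_t+V_t.$$

Choose the least $Q$ for which $8\theta(1+\sum_{j<T}\Lambda^j)\le\epsilon/2$. By induction, $e_t+V_t\le\epsilon/2$ for all $t\le T$, and Lemma 1 gives the stated error. The two bounds on $Q$ correspond to $\Lambda=2$ and $\Lambda=1$. ∎

**Proof of Proposition 3.** Use the ridge of A.1, and let

$$f_{1}=g+\Phi,\qquad f_2=g-\Phi,\qquad\Phi=\mathsf{Push}_{z_0,R_0,\lambda R_0e_y}-\lambda\,\mathsf{Trap}_{z_1,R_1}.$$

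Lemma 4 applies. Since $f=g$, we have $x^{\rm GD}=0$. Assume $0<\theta\le\lambda/2$.

After one iteration the nodes are at $z_1\pm y_1e_y$, where $y_1=\theta\lambda R_0\le R_1$. The second gradient step gives them $y$-coordinates $(1+3\lambda)y_1$ and $-(1-\lambda)y_1$. Gossip turns these into $2\lambda y_1\pm\theta(1+\lambda)y_1$, both of which lie in $[\lambda y_1,3\lambda y_1]$.

From then on both nodes see only $g$. Until one of them leaves the cone, they share the coordinate $s_t$. During this time the smaller $y$-coordinate grows by a factor of at least $1+\lambda$ per iteration, and the ratio of the two stays at most $3$.

The first exit therefore occurs at a time $t^*=O(\log(\kappa/\theta))$. At that time both $y$-coordinates are at least $as_{t^*}/(3\lambda)\ge as_{t^*}$. Neither gradient steps nor gossip decrease their minimum afterwards. Before $t^*$, both nodes have $s\ge s_{t^*}$.

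Hence at every iteration, both nodes are at distance at least

$$as_{t^*}\ge\frac a2e^{-2at^*}\ge\frac c\kappa\,\theta^{C/\kappa}$$

from the origin. ∎
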